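# Optimal Inter-execution Times in Formation Control of Autonomous Vehicles: An Asymptotic Factor of Eight for Event Triggering with Unconstrained Planar Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-triggered formation controllers are usually shown to have some positive minimum inter-execution time. This paper asks how large that time can be. We consider $N$ autonomous vehicles (AVs), modeled as planar double integrators with unconstrained inputs and bounded disturbances. They start in formation, do not communicate, and measure their own and their predecessor's position with error at most $\rho$. Every spacing error must stay below $\varepsilon$. We prove explicit upper bounds on the minimum inter-execution time of every deterministic causal strategy. The bounds are asymptotically attained when $\rho$, and the drift caused by the reference acceleration and disturbances over one such time, are small compared with $\varepsilon$. This regime requires a long formation. In it, the optimum is $2\tau_0$ for event-triggered control and $\tau_0/4$ for both self-triggered and periodic control, where $\tau_0$ is explicit. The attaining strategies use large accelerations and, in the event-triggered case, large lateral motions. They establish the limits of the model and are not intended for road use.

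## I. Introduction

Event-triggered control (ETC) holds a vehicle's input constant until a measured condition calls for an update. Building on [2], [3], Wang, Zhang, Zhao and Yu [1] designed fixed-, relative- and switched-threshold strategies for formations that move longitudinally and laterally. Their design is motivated by inaccurate position samples and unavailable communication. They establish bounded errors and a positive minimum inter-execution time, which depends on an unknown constant. They also suggest self-triggered control as a next step. Later designs, including a self-triggered one, give guarantees of the same qualitative kind [4], [5]. Two questions remain: how long can the inter-execution time be at a given accuracy, and how much of it is lost by self-triggering?

Exact comparisons between triggering schemes are scarce [6]. For a scalar stochastic integrator, ETC reduces the variance by a factor of three at equal average rate [7]. In a single-integrator consensus problem, the advantage of a natural triggering rule disappears for large networks [8]. Noise can also destroy the minimum inter-execution time of common rules [9].

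Limits due to formation length are well studied for linear controllers [10], [11], although heterogeneous designs avoid some of them [12]. The closest impossibility result is that of Farnam and Sarlette [13]. For identical nonlinear controllers with relative measurements and a common update step $\Delta t$, they obtain errors of order at least $N\Delta t^2$. We borrow their idea of exploiting a finite propagation speed. In their model this speed is imposed by the common clock. An event-triggered follower can react at any instant, so here the speed limit has to be derived.

Table I compares these results with ours. Within the model of Section II, the contributions are as follows.

1. We bound the minimum inter-execution time of all deterministic causal strategies, including adaptive and heterogeneous ones, without assuming an input limit.
2. We construct event-triggered and periodic strategies that attain the leading constants in the asymptotic regime of Theorem 1. In that regime ETC gains a factor of eight, and self-triggering gains nothing over periodic updates with vehicle-dependent phases.
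3. The event-triggered construction has a trigger count bounded independently of the vehicle index and of $N$. The counts simulated in [1, Table V] increase along the formation.

**Table I. Comparison with earlier work**

| Reference | Controllers | Update times | Result |
|---|---|---|---|
| [1], [4], [5] | Specific adaptive laws | Event- or self-triggered | Bounded errors, no Zeno behavior |
| [13] | Identical, relative sensing | Common clock | Error lower bound |
| This paper | Deterministic causal, noisy position sensing | Event-triggered, self-triggered or periodic | Asymptotically matching bounds |

The constructions use several older ideas: signaling through control actions [14], carrying information in event times [15], exponential Euler splines [16], and Lipschitz envelopes [17].

Section II formulates the problem. Section III states the main result and designs the strategies. Section IV contains the proofs, Section V gives an example, and Section VI concludes.

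## II. Problem Formulation

### A. Dynamical Modeling of AVs

Identify the plane with $\mathbb C$, write $\mathrm j=\sqrt{-1}$, and take the real axis to be longitudinal. After subtracting the desired offsets and a nominal cruising motion, AV-$i$ satisfies
$$\ddot x_i=u_i+D_i,\qquad i=1,\dots,N. \tag{1}$$
AV-1 follows a longitudinal reference $x_0=p$. All positions and speeds are zero for $t\le0$.

**Assumption 1.** The reference and the disturbances are arbitrary subject to $|\dot p|\le V$, $|\ddot p|\le A$ and $|D_i|\le d$, where $0<V\le\infty$ and $0<d\le A$.

**Assumption 2.** AV-$i$ can measure $x_i$ and $x_{i-1}$ at any time, each with an arbitrary error of modulus at most $\rho>0$. AV-1 measures $p$ exactly, without preview. No other online information is available.

### B. Triggering Strategies

A *strategy* gives each vehicle a deterministic causal rule that chooses update times and the constant input held between them. The rules may depend on $i$, time and all parameters. We require each vehicle's closed loop to have a unique solution on every interval $[0,t]$.

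A strategy is *$\varepsilon$-accurate* if $|x_{i-1}(t)-x_i(t)|\le\varepsilon$ for all $i$, all $t$ and all admissible signals. It has *inter-execution time* $\tau$ if two updates of the same vehicle are always at least $\tau$ apart. We consider three nested classes.

- **Event-triggered:** there is no further restriction.
- **Self-triggered:** the first update time is fixed, and each later one is determined by the measurements available at the preceding update.
- **Periodic:** each vehicle updates with a fixed period and its own fixed phase.

Let $\tau_E\ge\tau_S\ge\tau_P$ be the suprema of the inter-execution times of $\varepsilon$-accurate strategies in these classes. The classes restrict update times only, and not sampling times.

**Remark 1.** Model (1) is that of [1], with the drag term treated as a bounded unknown signal. In [1, Eqs. (3), (4)], AV-$i$ uses reference speeds and an estimate $\hat x_{i-1}$ driven by $u_{i-1}$. Passing these between vehicles exactly would be a communication link, which Assumption 2 excludes. Our bounds cover the three threshold rules whenever each vehicle forms its estimates from its own measurements.

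## III. Main Result

The largest displacement of the reference from rest in time $s$ is
$$\Phi(s)=\int_0^s\min\{A\theta,V\}\,d\theta .$$
Define
$$\tau_0=\frac{\varepsilon\,\Phi^{-1}(N\varepsilon)}{N\rho}=
\begin{cases}\sqrt{\dfrac{2\varepsilon^3}{A\rho^2N}},& N\le \dfrac{V^2}{2A\varepsilon},\\[3mm]
\dfrac{\varepsilon}{\rho}\Big(\dfrac{\varepsilon}{V}+\dfrac{V}{2AN}\Big),&\text{otherwise.}\end{cases}\tag{2}$$

**Theorem 1.** *Under Assumptions 1 and 2, along any sequence of parameters with $(\rho+A\tau_0^2)/\varepsilon\to0$,*
$$\frac{\tau_E}{\tau_0}\to2,\qquad \frac{\tau_S}{\tau_0}\to\frac14,\qquad \frac{\tau_P}{\tau_0}\to\frac14 .$$
*In particular, fix $A,d,\rho,\tau$ and let $V=\infty$. As $N\to\infty$, the best accuracy achievable with inter-execution time $\tau$ is asymptotic to $\frac12(A\rho^2\tau^2N)^{1/3}$ for event-triggered strategies. It is asymptotic to $2(A\rho^2\tau^2N)^{1/3}$ for the other two classes.*

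The mechanism is as follows. A spacing error that stays below $\varepsilon$ under held inputs changes at a rate of order at most $\varepsilon/\tau$. Noise therefore hides each maneuver from the next vehicle for a time of order $\rho\tau/\varepsilon$. An optimal strategy passes information down the formation with the least possible delay, and uses prediction to cover that delay.

For the design, fix $0<\eta\le1/20$. Put $\kappa=1/4$ for the periodic strategy and $\kappa=2$ for the event-triggered one. Choose units with $\varepsilon=A=1$, and suppose that $\rho$ and $\tau$ are sufficiently small in terms of $\eta$.

Constants in $O(\cdot)$ are absolute, and those in $O_\eta(\cdot)$ depend only on $\eta$. The symbol $o(1)$ refers to $\rho+\tau\to0$ at fixed $\eta$, uniformly in everything else. A *spline* is a $C^1$ piecewise quadratic function.

### A. Periodic Waveform

Let $l_1,l_2,l_3$ be the Lagrange polynomials for the nodes $1,2,3$. For $0\le h\le1/2$, set
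$$B_h(\theta)=\tfrac12\Big[(\theta-h)_+^2-\sum_{m=1}^3l_m(h)(\theta-m)_+^2\Big].$$
This spline is supported in $[h,3]$, and $B=B_0$ is the quadratic B-spline. We use the standard facts [16]
$$|B'|\le1,\qquad \sum_mB(\theta-m)=1,\qquad \sum_m(m+\tfrac32)B(\theta-m)=\theta.$$
Every spline with integer knots is a unique series in the translates $B(\cdot-m)$.

The periodic strategy represents a bit $b\in\{0,1\}$ by
$$P_{b,h}=(-1)^bB,$$
and uses the rotation rate $\mu=0$.

### B. Event-triggered Waveform

Put $\omega=(1+\mathrm j\eta)/(1-\mathrm j\eta)$ and $\mu=2\eta-\eta^3/2$. For $\theta=m+\frac12+x$ with $m\in\mathbb Z$ and $|x|\le\frac12$, define
$$S(\theta)=\eta^{-3}\sqrt{1+\eta^2}\;\omega^m\,(2+\eta^2+4\mathrm j\eta x-4\eta^2x^2).$$
At $x=\pm\frac12$, the polynomial has value $2(1\pm\mathrm j\eta)$ and derivative $4\mathrm j\eta(1\pm\mathrm j\eta)$. Hence $S$ is a spline. The jump $J$ of $S''$ at zero satisfies $|J|=16$, because $|1-\omega^{-1}|=2\eta/\sqrt{1+\eta^2}$. Direct expansion gives
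$$|S'-\mathrm j\mu S|=\sqrt{1+\eta^2}\,\Big|-2\eta x+\mathrm j\big[8x^2-1+\tfrac{\eta^2}{2}(1-4x^2)\big]\Big|\le1+\eta^2. \tag{3}$$

Write $S=\sum c_mB(\cdot-m)$. Uniqueness gives $c_{m+1}=\omega c_m$, so $|c_m|$ is constant. Set
$$\psi=\sum_m\varphi_mc_mB(\cdot-m),$$
where $\varphi_m\in[0,1]$ is finitely supported and equals one for $|m|\le3$. On $[m,m+1]$, both $\psi-\varphi_mS$ and its derivative are $O_\eta(\max_l|\varphi_{l+1}-\varphi_l|)$. By (3), we can choose $\varphi$ to vary so slowly that $|\psi'-\mathrm j\mu\psi|\le1+\eta$.

The event-triggered strategy represents $b$ by
$$P_{b,h}=\psi+bJ(B_h-B).$$
Thus the bit $1$ postpones the knot at $0$ to $h$. For either strategy, choose an integer $\Lambda=\Lambda(\eta)$ such that the waveforms are supported in $[-\Lambda,\Lambda]$.

### C. Schedule and Encoding

Let $Q=\eta^{-1}\max\{1,\|\psi\|_\infty\}$, and define
$$\sigma=(1+\eta)\tau,\qquad h=(1+\eta)\rho/\kappa,\qquad \delta=\sigma h,\qquad n=\lceil Q/h\rceil,$$
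$$\alpha_i=\frac{\min\{1,i/n\}}h,\qquad h_i=\sqrt{h/\alpha_i},\qquad r_1=0,\qquad r_{i+1}=r_i+\sigma h_i .$$
Here $\alpha_i$ is the pulse amplitude of AV-$i$ and $r_i$ is its delay. The amplitude builds up over the first $n$ vehicles. The definitions give
$$\alpha_ih_i^2=h,\qquad \alpha_ih_i=\min\{1,\sqrt{i/n}\},\qquad h_i^2=O_\eta(\rho),\qquad r_n\le2\sigma hn=o(1). \tag{4}$$
Also, $\alpha_1\le1/Q$ and $0\le\alpha_{i+1}-\alpha_i\le1/Q$. For $i\ge n$ we have $r_{i+1}-r_i=\delta$.

Choose a frame length $T\in[\eta^2,2\eta^2]$ that is an even multiple of $\sigma$, and put $s_k=(k+\frac12)T$. Let $I_m$ be a nearest integer to $p(3mT)/(9T^2)$. Since $|I_m-2I_{m-1}+I_{m-2}|\le3$, this second difference can be encoded in three bits $b_{3m},b_{3m+1},b_{3m+2}$, for $m\ge0$. AV-1 knows $b_k$ by time $kT$. AV-$i$ relays the bits through the motion
$$w_i(t)=\alpha_ie^{\mathrm j\mu r_i/\sigma}\sum_{k\ge0}P_{b_k,h_i}\Big(\frac{t-r_i-s_k}{\sigma}\Big). \tag{5}$$

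Let $\hat p$ be the piecewise linear interpolant of the points $(3mT,9T^2I_m)$. Let $\hat v(t)$ be $(\hat p(t)-\hat p(t-T))/T$, clipped to $[-V,V]$. Then
$$\hat p-p=O(T^2),\qquad \hat v-\dot p=O(T). \tag{6}$$
At time $t$, both functions depend only on bits with index less than $t/T+5$.

### D. Predictor Design

Set $L=1+\max\{N\delta,1/\eta\}$ and $\Gamma=(1+\eta)^7/\delta$. For $0\le r\le L$, define
$$\hat p^\pm(r,t)=\hat p(t-r)\pm\int_0^r\min\{\theta\pm\hat v(t-r),V\}\,d\theta,$$
$$\hat Y(r,t)=\tfrac12\max_{r\le r'\le L}\big[\hat p^+(r',t)-2\Gamma(r'-r)\big]+\tfrac12\min_{r\le r'\le L}\big[\hat p^-(r',t)+2\Gamma(r'-r)\big]. \tag{7}$$
Rescale a fixed smooth even probability density to obtain a density $\beta$ supported in $[-\eta,\eta]$. For $0\le r\le L-\frac12$, a range containing every $r_i$, put
$$Y(r,t)=\iint\hat Y\big(\max\{r-r'+3\eta,\,5\eta\},\,t-t'\big)\,\beta(r')\beta(t')\,dr'dt' .$$

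Both prediction and pulses use the full spacing tolerance. We therefore cancel the prediction's contribution to a gap while a pulse crosses it. Let $H(0)=0$, and let $H'$ be even, continuous and piecewise linear. It equals $1$ on $[0,(\Lambda+1)\sigma]$, equals $-\gamma$ at $(\Lambda+2)\sigma$, and vanishes from $T/2$ on. Choose $\gamma$ so that $H(T/2)=0$. Then $\gamma=o(1)$ and $\|H\|_\infty=o(1)$. Define
$$X(r,t)=\sum_mY\big(r,r+(m+\tfrac32)T\big)\,B\Big(\frac{t-r}T-m\Big),$$
$$U(r,t)=X(r,t)+\sum_{k\ge0}g_k(r)H(t-r-s_k),\qquad g_k(r)=(\partial_rY)(r,r+s_k). \tag{8}$$

### E. Controller and Decoder

The nominal path of AV-$i$ is the spline $y_i=U(r_i,\cdot)+w_i$. Its input is $u_i=\ddot y_i+f_i$, where $f_i$ is a held feedback term. At the times $r_i+kT\ge0$, $k\in\mathbb Z$, the vehicle takes a noisy sample $\bar z^k$ of $z_i=x_i-y_i$ and sets
$$f^k=-\frac{\bar z^k}{T^2}-\frac3{2T}\Big(\frac{\bar z^k-\bar z^{k-1}}T+\frac T2f^{k-1}\Big). \tag{9}$$
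Values at negative times are zero.

To decode $b_k$, AV-$(i+1)$ applies the functional
$$\ell(x)=x(t_*+\sigma h_i)-x(t_*)-\frac\eta2\Big[x(t_*)-x\Big(t_*-\frac{2\sigma h_i}\eta\Big)\Big],\qquad t_*=r_i+s_k, \tag{10}$$
to its measurements of $x_i$. It selects the bit for which $\ell(y_i)$ is nearer to the result. The last sample is taken at $r_{i+1}+s_k$. In the event-triggered strategy, this test decides whether the vehicle updates immediately or after a further time $\sigma h_{i+1}$.

## IV. Stability and Optimality Analysis

Assumptions 1 and 2 hold throughout this section. The theorems are stated in the original units.

**Theorem 2.** *For every $\eta>0$ there is $C_\eta$ with the following property. Suppose that $\varepsilon\ge C_\eta(\rho+A\tau^2)$ and $\tau\le\kappa\tau_0$. Then there is a $(1+\eta)\varepsilon$-accurate strategy with inter-execution time $\tau$, which is event-triggered for $\kappa=2$ and periodic for $\kappa=1/4$. In the event-triggered case, each vehicle updates at most $C_\eta(1+t\sqrt{A/\varepsilon})$ times in $[0,t]$.*

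The proof uses two lemmas. In the units of Section III, the hypothesis $\tau\le\kappa\tau_0$ reads $\Phi(N\rho\tau/\kappa)\le N$.

**Lemma 1.** *The pulses satisfy $|w_1|=O(\eta)$ and $|w_i-w_{i+1}|\le1+O(\eta)$.*

*Proof.* Expanding $B_h$ in $h$ gives, uniformly in $\theta$,
$$P_{b,h_i}=\psi_b+h_i\chi_b+O_\eta(h_i^2).$$
In the periodic case, $\psi_b=(-1)^bB$ and $\chi_b=0$. In the event-triggered case, $\psi_b=\psi$ and $\chi_b=bJ\,\partial_hB_h|_{h=0}$. In both cases $\chi_b$ is bounded and Lipschitz, and $|\psi_b'-\mathrm j\mu\psi_b|\le1+\eta$.

At a given $t$, at most one index $k$ contributes to $w_i$ and $w_{i+1}$. The function
$$r\mapsto e^{\mathrm j\mu r/\sigma}\psi_b((t-r-s_k)/\sigma)$$
has Lipschitz constant $(1+\eta)/\sigma$. The terms containing $\psi_b$ therefore differ by at most
$$\alpha_ih_i(1+\eta)+(\alpha_{i+1}-\alpha_i)\|\psi_b\|_\infty\le1+2\eta.$$
By (4), the terms containing $\chi_b$ differ by $O_\eta(h_i+n^{-1/2})=o(1)$, and the remainders are $O_\eta(h)=o(1)$. Likewise, $|w_1|\le\eta+o(1)$. ∎

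**Lemma 2.** *The predictor has the following properties.*

1. *$|\partial_rY|\le(1+O(\eta))\Gamma$, and all second partial derivatives of $Y$ are $O(\Gamma/\eta)$.*
2. *For $r\le\eta$, we have $\partial_rY=0$ and $Y=p+O(\eta^2)$.*
3. *$Y$ and $\partial_rY$ at $(r,t)$ depend only on $\hat p$ up to time $t-r-\eta$. They vanish if $t-r\le\eta$.*

*Proof.* We first show that $\Phi(L)\le(\Gamma-1)(L-1)$. If $N\delta\ge1/\eta$, then $L\le(1+\eta)^3N\rho\tau/\kappa$. Since $\Phi(cs)\le c^2\Phi(s)$ for $c\ge1$, we get
$$\Phi(L)\le(1+\eta)^6N\le(\Gamma-1)(L-1).$$
Otherwise $L=1+1/\eta$, and the claim follows from $\Gamma\to\infty$. Convexity of $\Phi$ and the bound $\Phi(L)\ge L\min\{L,V\}/2$ now give
$$\Phi(r')-\Phi(r)\le(\Gamma-1)(r'-r)\quad(0\le r\le1,\ r\le r'\le L),\qquad \min\{L,2V\}\le4\Gamma. \tag{11}$$

Define $p^\pm$ and $Y^*$ like $\hat p^\pm$ and $\hat Y$, with $(p,\dot p)$ in place of $(\hat p,\hat v)$. Then $p^\pm(r,t)$ are the extreme positions at time $t$ among paths that obey the speed and acceleration bounds and agree with $p$ until $t-r$. Hence $p^+$ is nondecreasing in $r$, $p^-$ is nonincreasing, and $p^-\le p(t)\le p^+$. Concavity of the minimum gives $p^+-p^-\le2\Phi(r)$.

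By this monotonicity, the maximum defining $Y^*$ has slope in $[0,2\Gamma]$ as a function of $r$, and the minimum has slope in $[-2\Gamma,0]$. So $Y^*$ is $\Gamma$-Lipschitz in $r$.

The integral defining $p^\pm$ has Lipschitz constant $\min\{r,2V\}$ in the speed. Hence $p^\pm-p$ is $8\Gamma$-Lipschitz in $t$ by (11), and so is $Y^*-p$. By (6), we also have
$$\hat p^\pm-p^\pm=O(T^2+T\min\{r,2V\}),\qquad \hat Y-Y^*=O(\Gamma\eta^2).$$
Thus $\hat Y$ is the sum of $p(t)$, the Lipschitz function $Y^*-p$, and an error $O(\Gamma\eta^2)$. Smoothing each term at scale $\eta$ proves part 1.

For $r=5\eta$, the expression maximized in (7), minus $p(t)$, is at most
$$2\Phi(r')+O(T^2+Tr')-2\Gamma(r'-r)\le O(\eta^2)+(O(T)-2)(r'-r)\le O(\eta^2).$$
Here we used (11) and took $\eta$ below an absolute constant. At $r'=r$, the same expression is at least $-O(\eta^2)$. The minimum is treated symmetrically, so $\hat Y(5\eta,t)=p(t)+O(\eta^2)$. For $r\le\eta$, $Y$ is the convolution of this function with the even kernel $\beta$. This proves part 2.

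Finally, $Y(r,t)$ uses $\hat Y$ only at first arguments at least $r+2\eta$ and times at most $t+\eta$. The function $\hat Y$ vanishes when the data it uses vanish. This proves part 3. ∎

*Proof of Theorem 2.*

*Local tracking.* We have $\ddot z_i=f_i+D_i$. The bracket in (9) estimates $\dot z_i$ with error at most $2\rho/T+dT/2$. The sampled state $(z_i,T\dot z_i)$ therefore obeys a recursion with input $O(\rho+T^2)$ and matrix
$$\begin{pmatrix}1/2&1/4\\-1&-1/2\end{pmatrix}.$$
This matrix has square zero. Hence $z_i=O(T^2)$ and $\ddot z_i=O(1)$ at all times.

*Causality and decoding.* By Lemma 2(3) and $\eta\ge10T$, the function $U(r,t)$ vanishes for $t\le r$. For $t-r\in[kT,(k+1)T]$, it depends only on bits with index less than $k$. The two waveforms agree for $\theta\le0$. Thus AV-$i$ first needs $b_k$ at time $r_i+s_k$, when that bit is available.

Suppose inductively that AV-$i$ uses the correct bits and that AV-$(i+1)$ has decoded $b_0,\dots,b_{k-1}$. For both strategies,
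$$|P_{0,h_i}(h_i)-P_{1,h_i}(h_i)|=4\kappa h_i^2.$$
The two candidate values of $\ell(y_i)$ are therefore $4\kappa\alpha_ih_i^2=4(1+\eta)\rho$ apart. Measurement errors contribute at most $(2+\eta)\rho$ to (10). Since $\ell$ annihilates affine functions, (4) gives $\ell(z_i)=O(\sigma^2h_i^2/\eta)=o(1)\rho$. The total error is less than half the separation, so $b_k$ is decoded correctly.

*Spacing errors.* For $r\le\eta$, Lemma 2(2) gives $U=X=p+O(\eta^2)$. Together with Lemma 1 and $r_n=o(1)$, this bounds $|x_0-x_1|$, and $|x_i-x_{i+1}|$ for $i<n$, by $1+O(\eta)$.

For the remaining gaps, note that the map $Y\mapsto X$ reproduces affine functions of $(r,t)$. Subtracting the first-order Taylor polynomial of $Y$ at the point considered gives
$$\partial_rX=\partial_rY+O(T\Gamma/\eta)=\partial_rY+O(\eta\Gamma).$$
For $t-r\in[kT,(k+1)T]$, Lemma 2(1) gives $\partial_rY=g_k+O(\eta\Gamma)$ and $g_k'H=o(1)\Gamma$. Differentiating (8) yields
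$$\partial_rU=g_k(r)\big(1-H'(t-r-s_k)\big)+O(\eta\Gamma). \tag{12}$$
For $i\ge n$, integrate (12) over $[r_i,r_{i+1}]$ and use $\delta\Gamma=1+O(\eta)$. There are two cases.

- If $w_i(t)=w_{i+1}(t)=0$, we obtain $|y_i-y_{i+1}|\le1+O(\eta)$.
- Otherwise $H'=1$ throughout the integration. The contribution of $U$ is then $O(\eta)$, and Lemma 1 gives the same bound.

Adding the local tracking errors proves $(1+O(\eta))$-accuracy.

*Update times.* All updates of AV-$i$ lie in $r_i+\sigma\mathbb Z$, except that the event-triggered strategy replaces $r_i+s_k$ by $r_i+s_k+\sigma h_i$ when $b_k=1$. Neither $U$ nor the feedback requires an update at $r_i+s_k$. Updates are therefore at least $\sigma(1-h_1)\ge\tau$ apart, and at most $2\Lambda+6$ are needed per frame. The periodic strategy updates at every grid point, possibly to an unchanged value.

Replacing $\eta$ by a sufficiently small multiple of itself and restoring units completes the proof. ∎

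**Theorem 3.** *Every $\varepsilon$-accurate strategy with inter-execution time $\tau$ satisfies*
$$(N-1)\,\frac{\rho\tau}{2\varepsilon+5\rho}\le\Phi^{-1}(N\varepsilon). \tag{13}$$
*If it is self-triggered, then, with $\lambda=1+\varepsilon/(2\rho)$ and $n_0=\lceil5\lambda\ln(8\lambda)\rceil$,*
$$(N-1-n_0)\,\frac{4\rho\tau}{\varepsilon+6\rho}\le\Phi^{-1}(N\varepsilon). \tag{14}$$

The proof rests on a speed limit for spacing errors. It holds however closely the updates of two different vehicles follow each other.

**Lemma 3.** *Let $e:\mathbb R\to\mathbb C$ be a spline whose knots lie in the union of two $\tau$-separated sets. If $|e|\le\bar\varepsilon$, then $|\dot e|\le8\bar\varepsilon/\tau$.*

*Proof.* By projection we may take $e$ real. Three consecutive knots satisfy $t_{k+1}-t_{k-1}\ge\tau$, so every knot borders a piece of length at least $\tau/2$. Markov's inequality for quadratics then shows that $M=\sup|\dot e|$ is finite. On unbounded pieces, $\dot e=0$.

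Suppose that $\dot e(t_k)=v>0$, changing the sign of $e$ if necessary. On $[t_{k-1},t_{k+1}]$, the function $\dot e$ lies above the piecewise linear function with values $-M,v,-M$ at the three knots. Integrating over the interval where the latter is positive gives
$$\frac{v^2\tau}{2(v+M)}\le2\bar\varepsilon.$$
Since $\dot e$ is piecewise linear, knots can be chosen with $v\to M$. This gives $M\le8\bar\varepsilon/\tau$. ∎

*Proof of Theorem 3.*

*Two scenarios.* Let $t_0=2\sqrt{\rho/d}$. Choose a spline $\phi$ that increases from $0$ to $1$ on $[0,t_0]$, is constant elsewhere, and satisfies $\rho|\ddot\phi|\le d$. Consider the references $p^\pm(t)=\pm\Phi((t-t_0)_+)$.

We define the remaining signals one vehicle at a time. Suppose that the two predecessor records received by AV-$i$ are given and agree on $[0,m_i]$, where $m_i\ge t_0$. For $i=1$, take $m_1=t_0$. Let $\xi_i^\pm$ be the responses to these records with no disturbance and exact self-measurement, and put $\zeta_i=\xi_i^+-\xi_i^-$. Let $a_i$ be the first time at or after $m_i$ at which AV-$i$ updates in either scenario. The updates before $a_i$ coincide, and $\zeta_i=0$ up to $a_i$.

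Let $m_{i+1}$ be the first time at which the curve $\zeta_i$ has accumulated length $4\rho$. Times that do not exist are set to $\infty$. Let $2o_i$ be the point of this curve at arc length $2\rho$. Take $o_i=0$ if there is no such point or if $i=N$. Then $|o_i|\le\rho$.

Apply the disturbances $D_i^\pm=\mp o_i\ddot\phi$ and the self-measurement errors $\pm o_i\phi$. These are admissible and leave the measurements of AV-$i$ unchanged. Its true positions are therefore $x_i^\pm=\xi_i^\pm\mp o_i\phi$. By the choice of $o_i$,
$$|x_i^+-x_i^-|=|\zeta_i-2o_i\phi|\le2\rho\qquad\text{on }[0,m_{i+1}].$$
On this interval, report the midpoint of $x_i^+$ and $x_i^-$ to AV-$(i+1)$. Afterwards, report the true position. This continues the induction.

We have $t_0\le a_1\le\dots\le a_N$, and $x_N^+=x_N^-$ up to $a_N$. Summing the spacing bounds in both scenarios gives $\Phi(t-t_0)\le N\varepsilon$ for $t_0\le t\le a_N$. Hence all $a_i$ are finite, and $\Delta_i=a_{i+1}-a_i$ satisfies
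$$\sum_{i=1}^{N-1}\Delta_i\le\Phi^{-1}(N\varepsilon),\qquad \int_{a_i}^{a_{i+1}}|\dot\zeta_i|\,dt\ge4\rho . \tag{15}$$

For $i<N$, put $e^\pm=\xi_i^\pm-\xi_{i+1}^\pm$. These splines are bounded by $\bar\varepsilon=\varepsilon+2\rho$, so Lemma 3 gives $|\dot e^\pm|\le M:=8\bar\varepsilon/\tau$. Since $\zeta_i-\zeta_{i+1}=e^+-e^-$,
$$|\zeta_i-\zeta_{i+1}|\le2\bar\varepsilon\ \text{ at all times},\qquad |\dot\zeta_i|\le2M\ \text{ up to }a_{i+1}. \tag{16}$$

*Event-triggered strategies.* Suppose that $\Delta=\Delta_i<\tau$. AV-$i$ updates at $a_i$ in one scenario, say $+$, and its earlier updates are common to both. It therefore has no update in $(a_i-\tau,a_i)$ in either scenario. The same holds for AV-$(i+1)$ in $(a_{i+1}-\tau,a_{i+1})$.

Thus $\ddot e^\pm$ equals a common constant $c$ on $(a_{i+1}-\tau,a_i)$, and $|c|\le2M/(\tau-\Delta)$. On $[a_i,a_{i+1}]$, AV-$i$ updates at most once in each scenario. Hence
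$$\dot e^\pm(t)=\dot e^+(a_i)+c(t-a_i)+J^\pm(t-a^\pm)_+,$$
where $a^+=a_i\le a^-\le a_{i+1}$. Evaluating at $a_{i+1}$ gives
$$|J^+|\Delta\le2M+|c|\Delta\le M':=\frac{2M\tau}{\tau-\Delta}.$$
So the inequality $|\dot\zeta_i(t)|\le M'(t-a_i)/\Delta$ holds on $[a_i,a^-]$. It holds at $a_{i+1}$ by (16), and therefore on $[a^-,a_{i+1}]$, where $\dot\zeta_i$ is affine. Now (15) gives
$$4\rho\le\frac{M'\Delta}2=\frac{8\bar\varepsilon\Delta}{\tau-\Delta}.$$
Hence $\Delta_i\ge\rho\tau/(2\varepsilon+5\rho)$, which is also true when $\Delta_i\ge\tau$. Summing proves (13).

*Self-triggered strategies.* The update at $a_i$ is now scheduled from common data, so it occurs in both scenarios. Thus $\zeta_i$ is a constant multiple of $(t-a_i)^2$ on $[a_i,a_i+\tau]$. Define $q_i\ge0$ by
$$|\zeta_i(t)|=4\rho q_i^2(t-a_i)^2/\tau^2\qquad\text{on this interval}.$$
For $i<N$, (15) gives
$$\Delta_i\ge\tau/\max\{1,q_i\}. \tag{17}$$
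If $q_i>1$, the derivative bound in (16) at $a_i+\tau/q_i$ gives $q_i\le4\lambda$. Hence $q_i\le4\lambda$ for all $i<N$. Again for $q_i>1$, the position bound in (16) at $a_i+\tau$, together with (17), gives
$$q_i^2-\lambda\le q_{i+1}^2(1-1/q_i)^2. \tag{18}$$

Put $\gamma_i=q_i-(\lambda+1)/2$, and suppose that $\gamma_i\ge1/2$. Then $q_i>1$, and (18) implies
$$q_{i+1}^2-q_i^2\ge\frac{2\gamma_iq_i^2}{(q_i-1)^2}\ge2\gamma_i .$$
If $i+1<N$, then $q_i+q_{i+1}\le8\lambda$, so
$$\gamma_{i+1}\ge\Big(1+\frac1{4\lambda}\Big)\gamma_i\ge e^{1/(5\lambda)}\gamma_i.$$
For $i\le N-1-n_0$, iteration would give $\gamma_{i+n_0}\ge4\lambda$, contradicting $q_{i+n_0}\le4\lambda$. Each such $i$ therefore has $q_i<1+\lambda/2$. By (17), $\Delta_i\ge4\rho\tau/(\varepsilon+6\rho)$, and summing proves (14). ∎

*Proof of Theorem 1.* Since $\Phi(s)\le As^2/2$,
$$\frac{A\tau_0^2}{\varepsilon}\ge\frac{2\varepsilon^2}{N\rho^2}.$$
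The hypothesis therefore implies $\varepsilon/\rho\to\infty$, $N\to\infty$ and $n_0=o(N)$. Theorem 3 gives $\tau_E\le(2+o(1))\tau_0$ and $\tau_P\le\tau_S\le(\frac14+o(1))\tau_0$.

Conversely, fix $\eta>0$ and put $\varepsilon'=\varepsilon/(1+\eta)$. Concavity of $\Phi^{-1}$ gives $\tau_0(\varepsilon')\ge\tau_0(\varepsilon)/(1+\eta)^2$. Theorem 2 eventually applies with tolerance $\varepsilon'$ and $\tau=\kappa\tau_0(\varepsilon)/(1+\eta)^2$. Letting $\eta\to0$ proves the three limits.

For the last assertion, put $\varepsilon=c(A\rho^2\tau^2N)^{1/3}$ with $c>0$ fixed. Then $\tau_0=\sqrt{2c^3}\,\tau$ and the hypothesis holds. The inequality $2\tau_0>\tau$ is equivalent to $c>1/2$, and $\tau_0/4>\tau$ is equivalent to $c>2$. ∎

**Remark 2.** The trigger count in Theorem 2 has the optimal order when $d$ is comparable to $A$. Take $D_i=d\sin\nu t$ with $\nu^2=d/(2\varepsilon)$, and $D_{i+1}=0$. While neither vehicle updates, their spacing error is a quadratic minus $2\varepsilon\sin\nu t$. Its third difference at four consecutive extrema of the sine has modulus $16\varepsilon$, whereas accuracy allows only $8\varepsilon$. So one of the two vehicles updates in every interval of length $4\pi/\nu$.

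**Remark 3.** The pulses involve displacements of order $\varepsilon^2/\rho$ and accelerations of order $\varepsilon^2/(\rho\tau^2)$, with constants depending on $\eta$. Neighboring vehicles move almost together, which keeps their spacing errors small. Theorem 3 remains valid under input or lane constraints, but we do not claim that it is then attained.

## V. Illustrative Example

Theorem 3 needs no asymptotic assumption. Let $A=3\ \mathrm{m/s^2}$, $V=15\ \mathrm{m/s}$, $\rho=0.1\ \mathrm m$ and $\varepsilon=0.25\ \mathrm m$, with any $d\in(0,A]$. Then $n_0=33$, and $\Phi^{-1}(N\varepsilon)=(N/60+2.5)\ \mathrm s$ for $N\ge150$. Table II lists the bounds (13) and (14), rounded upward.

**Table II. Upper bounds on the inter-execution time**

| $N$ | Event-triggered | Self-triggered or periodic |
|---|---|---|
| 200 | 0.30 s | 0.075 s |
| 1000 | 0.20 s | 0.043 s |
| $N\to\infty$ | 0.17 s | 0.036 s |

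No choice of observer, adaptive law or threshold can exceed these values under Assumptions 1 and 2. Since $\varepsilon/\rho$ is moderate here, the example does not assert that they are attained.

## VI. Conclusion

For long planar formations with unconstrained inputs, bounded position errors and no communication, we found the leading constant of the optimal inter-execution time in the regime $\rho+A\tau_0^2\ll\varepsilon$. Event triggering allows eight times the interval available to self-triggered or periodic control. At a fixed interval and with no bound on the reference speed, it reduces the asymptotic spacing error by a factor of four. We have not determined the optimal event-triggered constant for purely longitudinal motion, or the constants under input limits.
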